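# Short Proofs for Topological Fairness in Continuous-State Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Nazeri, Abate, Schmuck and Soudjani recently introduced topological fairness and proved two main results about it. First, a system with compactly supported additive noise of almost everywhere positive density is fair almost surely, under every control strategy. Second, a nested fixed point equals the fair winning domain of a reach-avoid game, provided that the safe set is bounded, the data are o-minimally definable, the disturbance set is a box, and the iteration terminates.

We give simpler proofs of both results at full strength. Almost-sure fairness follows by adding the probabilities of disjoint events, with no martingale theory. Soundness of the fixed point follows from one lemma on cluster points, applied to a state that the play actually visits. Completeness follows by showing that the winning domain is a post-fixed point. This last argument uses no ranks and, for box disturbances, does not need the iteration to terminate.

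## 1 Introduction

On a finite state space, random choices can often be replaced by fair ones: a transition that is available infinitely often must be taken infinitely often. Nazeri, Abate, Schmuck and Soudjani [6] carry this principle to continuous state spaces by attaching the obligations to rational balls. They show that almost every play is fair [6, Theorem 3.3]. Under regularity and termination assumptions, they also characterize the fair reach-avoid winning domain by a nested fixed point [6, Corollary 4.14].

Their proof of the first result rests on Lévy's conditional Borel–Cantelli lemma. For the second, soundness is obtained by partitioning the fixed point into definable pieces on which rank and input are constant and the dynamics is continuous, and then following balls whose closures lie in single pieces. Completeness is obtained from a second rank function and an environment strategy with two modes. This raises a question:

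> *How much of this machinery do the two results need?*

We show that most of it can be removed.

**Contribution.** For almost-sure fairness (Theorem 3.2), we observe that the first visit to a ball after a given time happens at most once. Summing over the possible times bounds the expected number of missed opportunities, which replaces Lévy's lemma.

The larger simplification concerns the exact characterization (Corollary 4.8), which we prove under the original Assumptions 4.1 and 4.2.

- *Soundness.* We use the play itself to define a dense open set, and take a state of least rank among the visited states in that set. Because this state lies on the play, its own input supplies the progress condition. No rank or input has to be transferred to a limit point, so the partition by rank and input and the special balls are unnecessary. The same cluster-point lemma also gives the soundness theorem of [6] for a positive progress threshold.
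- *Completeness.* We show directly that the winning domain is a post-fixed point of the outer operator. The environment follows one rule throughout, and the outer iterates never appear. The termination hypothesis of [6, Theorem 4.12] is thereby removed.

No result of [6] is assumed. Beyond elementary analysis, we use the Knaster–Tarski theorem and standard facts about o-minimal structures that [6] also uses.

**Related work.** The closest work is [6]. From it come the definitions, the statements, the rank-decreasing strategy, and the plan of contradicting a minimal rank. So do two observations that we reprove: an enabled ball has a uniformly positive chance of being visited, and a ball well inside a limiting successor set is eventually enabled along the approximating subsequence. The finite-state model for the fixed point is due to Banerjee et al. [1].

That repeated chances bounded away from zero almost surely succeed is classical. Peigné and Woess [7, Lemma 2.10] prove a version with stopping times and the strong Markov property, and Bouyer et al. [2, Lemma 2.7] prove one with Lévy's zero-one law. Our count is the familiar bound $1/p$ on the expected number of trials up to a first success, and we claim no novelty for that bound.

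Lemma 4.5 is a pathwise relative of the invariance of limit sets of random iterations; compare [7, Corollary 2.8]. The scheduler in Section 4.4 adapts the crossing-out argument by which van Glabbeek and Höfner [4] show that strong fairness is feasible.

## 2 Preliminaries

We write $S^\circ$, $\overline S$ and $\partial S$ for the interior, closure and boundary of $S\subseteq\mathbb R^n$, and $\lambda$ for Lebesgue measure. A *cluster point* of a sequence is the limit of one of its subsequences.

**Definition 2.1 (System).** A *stochastic dynamical system* consists of:

- a Borel state space $\mathcal X\subseteq\mathbb R^n$ and a finite input set $\mathcal U$;
- a non-empty compact set $\mathcal W\subseteq\mathbb R^n$, with a probability measure $\mu$ on $\mathcal W$ whose density is positive almost everywhere on $\mathcal W$;
- a Borel map $f:\mathcal X\times\mathcal U\to\mathbb R^n$ such that $\operatorname{Post}(x,u):=f(x,u)+\mathcal W\subseteq\mathcal X$ for all $x,u$.

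It evolves by $x_{i+1}=f(x_i,u_i)+w_i$, where $w_i$ has law $\mu$ and is independent of all states and inputs up to and including $u_i$.

**Definition 2.2 (Game).** A *play* is a sequence $x_0(x_0,u_0)x_1(x_1,u_1)\dots$ with $x_{i+1}\in\operatorname{Post}(x_i,u_i)$. A Player 0 (controller) strategy $\rho_0$ chooses $u_i$ as a Borel function of the history. A Player 1 (environment) strategy chooses $x_{i+1}$ as an arbitrary function of the history.

Every play consistent with $\rho_0$ is produced by some Player 1 strategy, so we quantify directly over plays. Along a play we always write

$$z_i:=f(x_i,u_i),\qquad\text{so that}\qquad \operatorname{Post}(x_i,u_i)=z_i+\mathcal W .$$

We denote by $\mathbb P^{\rho_0}_{x_0}$ the law of the random play from $x_0$ under $\rho_0$.

## 3 Topological Fairness

Section 3.1 proves the first main result, and Section 3.2 records its consequence for winning domains.

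### 3.1 Almost Every Play Is Fair

A *basis ball* is an open Euclidean ball with rational center and positive rational radius.

**Definition 3.1 (Fair Play [6]).** A basis ball $B$ is *enabled* at step $i$ if $B\subseteq z_i+\mathcal W$. It is *visited* at step $i$ if it is enabled at that step and $x_{i+1}\in B$. A play is *fair* if each basis ball that is enabled at infinitely many steps is visited at infinitely many steps.

Adding or deleting a finite prefix does not affect fairness.

**Theorem 3.2 (Almost-Sure Fairness).** *For every system as in Definition 2.1, every $x_0\in\mathcal X$, and every Player 0 strategy $\rho_0$, possibly history-dependent or randomized, the play is fair with $\mathbb P^{\rho_0}_{x_0}$-probability one.*

*Proof.* Write $\mathbb P=\mathbb P^{\rho_0}_{x_0}$, and fix a basis ball $B$ and $m\in\mathbb N$. The ball is enabled at step $k$ exactly when $z_k$ lies in the compact set $H:=\bigcap_{b\in B}(b-\mathcal W)$. The function $g(z):=\mu(B-z)$ is lower semicontinuous by Fatou's lemma, since $B$ is open. It is positive on $H$, where $B-z$ is a ball inside $\mathcal W$. Hence $g\ge p$ on $H$ for some $p>0$.

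For $k\ge m$, let $A_k$ be the event that $B$ is enabled at step $k$ and is not visited at steps $m,\dots,k-1$. This event is determined by the history up to $u_k$, of which $w_k$ is independent. The events $A_k\cap\{x_{k+1}\in B\}$ are pairwise disjoint, as each says that $k$ is the first visit from step $m$ on. Therefore

$$1\ \ge\ \sum_{k\ge m}\mathbb P\bigl(A_k\cap\{x_{k+1}\in B\}\bigr)\ =\ \sum_{k\ge m}\mathbb E\bigl[\mathbf 1_{A_k}\,g(z_k)\bigr]\ \ge\ p\,\mathbb E\Bigl[\sum_{k\ge m}\mathbf 1_{A_k}\Bigr].$$

So almost surely only finitely many $A_k$ occur. An unfair play lies in infinitely many $A_k$ for some pair $(B,m)$, and there are only countably many such pairs. ∎

### 3.2 Winning Domains

Let $\varphi$ be a Borel set of plays. A state belongs to $\mathrm{Win}^{\mathrm{adv}}$, $\mathrm{Win}^{\mathrm f}$ or $\mathrm{Win}^{\mathrm p}$ if Player 0 has a strategy under which, respectively, every play, every fair play, or almost every play from that state lies in $\varphi$. We then have

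$$\mathrm{Win}^{\mathrm{adv}}\subseteq\mathrm{Win}^{\mathrm f}\subseteq\mathrm{Win}^{\mathrm p}. \tag{1}$$

The first inclusion holds by definition and the second by Theorem 3.2. This recovers [6, Theorem 3.6].

## 4 Synthesis under Topological Fairness

Fix a target and a safe set $T\subseteq Q\subseteq\mathcal X$. From now on, $\varphi$ is the reach-avoid condition: there is a $k$ with $x_k\in T$ and $x_0,\dots,x_{k-1}\in Q$.

### 4.1 Predecessor Operator and Regularity

For $\epsilon\ge0$ and $Y,X\subseteq\mathcal X$, let

$$\mathrm{ALpre}^\epsilon(Y,X):=\bigl\{x\in\mathcal X \bigm| \exists u\in\mathcal U:\ \operatorname{Post}(x,u)\subseteq Y\ \text{ and }\ \lambda(\operatorname{Post}(x,u)\cap X^\circ)>\epsilon\bigr\}.$$

We call the two conditions *invariance* and *progress*. The operator is monotone in both arguments.

"Definable" refers to a fixed o-minimal structure over the real field; [6] uses $\mathbb R_{\mathrm{an},\exp}$. Definable sets are Borel and are closed under first-order definitions. We also use two standard consequences of cell decomposition [3, Chapter 3]:

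- **(P1)** A finite union of definable sets with empty interior has empty interior.
- **(P2)** The domain of a definable map has a finite partition into definable sets such that the restriction of the map to each of them is continuous.

**Assumption 4.1 (Regularity, as in [6]).**

1. $Q$ and $T$ are bounded and definable.
2. Each map $f(\cdot,u)$ is definable.
3. $\mathcal W$ is a box $\prod_j[a_j,b_j]$ with $a_j<b_j$.

By item 3, an open set that meets $z+\mathcal W$ also meets $z+\mathcal W^\circ$. In particular, for $\epsilon=0$ progress simply says that $\operatorname{Post}(x,u)$ meets $X^\circ$.

We call $f$ *generically continuous* if there is a dense open set $C\subseteq\mathbb R^n$ such that each $f(\cdot,u)$ is continuous at every point of $C\cap\mathcal X$. Our soundness argument for $\epsilon=0$ uses this property in place of definability.

### 4.2 The Fixed Point

Define

$$\Phi_\epsilon(Y):=\mu X.\,\bigl(T\cup(Q\cap\mathrm{ALpre}^\epsilon(Y,X))\bigr),\qquad Z_\epsilon:=\nu Y.\,\Phi_\epsilon(Y).$$

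Here $\mu X$ and $\nu Y$ denote least and greatest fixed points over subsets of $\mathcal X$. By the Knaster–Tarski theorem [5] they exist, and $Z_\epsilon$ contains every $Y$ with $Y\subseteq\Phi_\epsilon(Y)$.

**Assumption 4.2 (Termination, as in [6]).** The outer iteration $Y_0=\mathcal X$, $Y_{k+1}=\Phi_\epsilon(Y_k)$ stabilizes after finitely many steps. So does, for each $Y=Y_k$, the inner iteration

$$X_0=\emptyset,\qquad X_{m+1}=T\cup\bigl(Q\cap\mathrm{ALpre}^\epsilon(Y,X_m)\bigr).$$

Under this assumption, let $T=X_1\subseteq\dots\subseteq X_K=Z_\epsilon$ be the inner iterates for $Y=Z_\epsilon$.

**Definition 4.3 (Rank and Strategy [6]).** The *rank* $r(x)$ of $x\in Z_\epsilon$ is the least $m$ with $x\in X_m$. Fix an ordering of $\mathcal U$. At $x\in Z_\epsilon\setminus T$, the memoryless rule $\rho^Z$ selects the first input $u$ with

$$\operatorname{Post}(x,u)\subseteq Z_\epsilon\qquad\text{and}\qquad\lambda\bigl(\operatorname{Post}(x,u)\cap X_{r(x)-1}^\circ\bigr)>\epsilon. \tag{2}$$

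Such an input exists by the definition of $X_{r(x)}$. At all other states, $\rho^Z$ selects the first input.

### 4.3 Soundness

**Theorem 4.4 (Soundness).** *Let $Q$ be bounded, let $\mathcal W$ be a box as in Assumption 4.1, and let Assumption 4.2 hold. Suppose that either*

- *(a) $\epsilon=0$ and $f$ is generically continuous, or*
- *(b) $\epsilon>0$.*

*Then every fair play from $Z_\epsilon$ consistent with $\rho^Z$ satisfies $\varphi$. In particular, $Z_\epsilon\subseteq\mathrm{Win}^{\mathrm f}$ if $\rho^Z$ is Borel.*

Fairness enters only through the next lemma. In case (a), we then show that $z_i$ is itself a cluster point whenever $x_i$ lies in a certain dense open set. The lemma therefore applies to the successor set at step $i$, for which (2) is known.

**Lemma 4.5 (Cluster Points).** *Let $\mathcal W$ be a box as in Assumption 4.1, and let $y$ be a cluster point of $(z_i)$ along a fair play. Then every open set $O$ that meets $y+\mathcal W$ contains $x_i$ for infinitely many $i$.*

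*Proof.* The open set $O\cap(y+\mathcal W^\circ)$ is non-empty, so it contains the closure of a basis ball $B$. Since $\overline B$ is compact, $B\subseteq z+\mathcal W$ for all $z$ near $y$. Thus $B$ is enabled infinitely often, and hence visited infinitely often. ∎

*Proof of Theorem 4.4.* By (2), the play stays in $Z_\epsilon\subseteq Q$ until it reaches $T$. Suppose it never reaches $T$. Then (2) holds at every step, and $(z_i)$ is bounded because $z_i\in Q-\mathcal W$.

**Case (a).** Let $C$ witness generic continuity, and put

$$P_u:=\{x_i\mid u_i=u\},\qquad G:=C\setminus\bigcup_{u\in\mathcal U}\partial\bigl(\overline{P_u}\bigr).$$

The boundary of a closed set is closed and nowhere dense, and $\mathcal U$ is finite. So $G$ is open and dense. Since $(z_i)$ has a cluster point, Lemma 4.5 with $O=G$ shows that the play enters $G$. Among the states of the play that lie in $G$, choose one of least rank, say $x_i$, and let $u=u_i$.

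The point $x_i$ lies in $\overline{P_u}$ but not on its boundary, so $P_u$ is dense in a neighborhood of $x_i$. Hence some subsequence of states, all with input $u$, converges to $x_i$. As $f(\cdot,u)$ is continuous at $x_i$, the point $z_i$ is a cluster point of $(z_j)$.

By (2), the open set $X_{r(x_i)-1}^\circ\cap(z_i+\mathcal W^\circ)$ is non-empty, so it meets $G$. Lemma 4.5 with $y=z_i$ and $O=G\cap X^\circ_{r(x_i)-1}$ now gives a state of the play in $G$ whose rank is below $r(x_i)$. This contradicts the choice of $x_i$.

**Case (b).** Let $m$ be the least rank that occurs infinitely often, and let $y$ be a cluster point of the $z_i$ over the steps with $r(x_i)=m$. The function $z\mapsto\lambda((z+\mathcal W)\cap X_{m-1}^\circ)$ is continuous, because $\lambda((z+\mathcal W)\,\triangle\,(z'+\mathcal W))\to0$ as $z'\to z$. By (2), its value at $y$ is at least $\epsilon$, so $X_{m-1}^\circ$ meets $y+\mathcal W$. By Lemma 4.5, some rank below $m$ occurs infinitely often, a contradiction. ∎

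### 4.4 Completeness

**Theorem 4.6 (Completeness).** *If $\mathcal W$ is a box as in Assumption 4.1, then $\mathrm{Win}^{\mathrm f}\subseteq Z_0$ for all $T\subseteq Q\subseteq\mathcal X$. Neither definability, boundedness nor termination is required.*

The environment will play fairly while avoiding $\Phi_0(\mathrm{Win}^{\mathrm f})$ whenever it can. A winning controller must force an entry into this set, and the state just before the entry turns out to belong to the set already.

We use the following *list rule*. Fix a list in which every basis ball occurs infinitely often. At each step, cross off the first remaining entry that is enabled, and move to any point of that ball. Such an entry exists, because each successor set contains a basis ball and only finitely many entries have been crossed off.

**Lemma 4.7.** *Every play that follows the list rule is fair.*

*Proof.* Let $B$ be enabled infinitely often. If an entry equal to $B$ were never crossed off, then each step enabling $B$ would cross off one of the finitely many earlier entries, which is impossible. So all the infinitely many entries equal to $B$ are crossed off, and each of these steps is a visit to $B$. ∎

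*Proof of Theorem 4.6.* Let $Y:=\mathrm{Win}^{\mathrm f}$ and $X:=\Phi_0(Y)$, so that

$$X=T\cup\bigl(Q\cap\mathrm{ALpre}^0(Y,X)\bigr). \tag{3}$$

By Knaster–Tarski, it suffices to show $Y\subseteq X$. Suppose that $x_0\in Y\setminus X$, and let $\rho_0$ win all fair plays from $x_0$. Let Player 1 follow the list rule, choosing a point outside $X$ whenever the selected ball has one.

The resulting play is fair, so it reaches $T\subseteq X$ through $Q$. Let $x_{i+1}$ be its first state in $X$. Then $x_0,\dots,x_i\in Q\setminus T$. We check both conditions of $\mathrm{ALpre}^0(Y,X)$ at $(x_i,u_i)$.

*Progress.* The ball selected at step $i$ has no point outside $X$. Being open and enabled, it lies in $\operatorname{Post}(x_i,u_i)\cap X^\circ$, which thus has positive measure.

*Invariance.* Let $x'\in\operatorname{Post}(x_i,u_i)$, and let $h$ be the history ending in $(x_i,u_i)$. Consider the Borel strategy $h'\mapsto\rho_0(hh')$ and any fair play $\pi'$ from $x'$ consistent with it. Then $h\pi'$ is fair and consistent with $\rho_0$, so it satisfies $\varphi$. As $h$ avoids $T$, the play $\pi'$ also satisfies $\varphi$. Hence $x'\in Y$.

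By (3), $x_i\in X$, contradicting the choice of $i$. ∎

### 4.5 Discussion

Combining the two theorems gives the second main result of [6].

**Corollary 4.8 (Exact Characterization).** *Under Assumptions 4.1 and 4.2 with $\epsilon=0$,*

$$Z_0=\mathrm{Win}^{\mathrm f}\subseteq\mathrm{Win}^{\mathrm p},$$

*and $\rho^Z$ is a definable memoryless strategy that wins every fair play from $Z_0$.*

*Proof.* For $\epsilon=0$, invariance and progress are first-order conditions. The finitely many iterates, and hence $\rho^Z$, are therefore definable and Borel.

Next, apply (P2) to $x\mapsto(f(x,u))_{u\in\mathcal U}$, and add $\mathbb R^n\setminus\mathcal X$ as one more piece. By (P1), every ball meets the interior of some piece. The union of these interiors thus witnesses generic continuity.

Theorem 4.4(a), Theorem 4.6 and (1) now give the claim. ∎

Definability served only to make $\rho^Z$ Borel and $f$ generically continuous. Some regularity of $f$ beyond measurability is unavoidable in Theorem 4.4(a), as the following example shows.

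**Example 4.9 (Borel Dynamics Do Not Suffice).** Take $\mathcal X=\mathbb R$, a single input, $\mathcal W=[0,1]$ with the uniform law, $Q=[0,2]$ and $T=[1,2]$. Let $f(p/q)=1/q$ for fractions in lowest terms with $q\geq1$, and let $f(x)=1$ for irrational $x$. Every successor set lies in $Q$ and meets $T^\circ$. So the iteration terminates with $Z_0=X_2=Q$.

Starting from $x_0=1/2$, let Player 1 follow the list rule restricted to basis balls inside $(0,1)$, always choosing a rational number not used before. This is possible because each successor set along the play contains $[1/2,1]$. The denominators tend to infinity, so $z_i\to0$. Any ball enabled infinitely often therefore lies in $(0,1)$, and the proof of Lemma 4.7 shows that it is visited infinitely often. The play is fair and never reaches $T$, so $Z_0\not\subseteq\mathrm{Win}^{\mathrm f}$.

## 5 Conclusion

We have reproved both main results of [6] under their original hypotheses. Almost-sure fairness takes one sum over disjoint events. The exact characterization takes one lemma on cluster points, one choice of a visited state of least rank, and one post-fixed-point argument. The proofs also separate the hypotheses: for box disturbances, completeness needs no further assumption, while soundness uses definability only through measurability of the strategy and generic continuity of the dynamics.
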